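# Fairness Auditing: Sharp Laws for Company Manipulation of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit binds a company only on the individuals who were inspected. Verma et al. model this as a min-max game and bound its value when the company can realize every labeling. Their experiments with linear classifiers lie far below those bounds. We analyze the game for linear classifiers in dimension $d$ and prove an inverse-square law. For arbitrary features, under a regularity condition on the scores, an audit of size $B\gtrsim d\log^2 d$ lets the company change only $O(d^3B^{-2}\log(B/d))$ decisions, whatever the size $n$ of the dataset. For Gaussian groups we prove a matching lower bound up to the logarithm and find the exact leading constant, for both budgeted and $\alpha$-tolerant auditors. We also solve the Gaussian game at the scale $B\asymp d/\log(n/B)$, which is below the dimension. There an optimal audit already limits manipulation, while random and boundary-based audits have no effect.

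## 1 Introduction

An audit of a hiring or lending model inspects a limited number of its decisions. Afterwards, the company may deploy another model that reproduces those decisions and treats everyone else differently [1, 2].

Verma et al. [3] formulate this as a game between an auditor with budget $B$ and a company that maximizes demographic disparity. If the company can realize every labeling, each inspection protects one person, so almost everyone remains exposed in a large dataset. In their experiments, however, logistic regression is much harder to manipulate, especially when the auditor inspects points near the decision boundary. This leads to the following question.

> *If the company must deploy a linear classifier, how much unfairness can it add after the best audit of size $B$?*

The $\varepsilon$-net theorem [4] limits the company to about $nd/B$ changed decisions, up to a logarithm. We show that for regular data the correct number is about $d^3/B^2$, independent of $n$.

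Theorem 1 proves this upper bound for every $n$, with arbitrary features and groups. Theorem 2 finds the exact asymptotic value of both games of [3] for Gaussian groups. It shows that inspecting the nearest points, with suitable quotas, is optimal among all audits, and it gives the exact price of a representative audit set. Theorem 3 treats budgets $B=o(d)$, where the value follows an exponential law and the optimal audit is of a different kind.

**Related Work.** Manipulation-proof auditing is due to Yan and Zhang [1]. Godinot et al. [2] show that no audit improves on random sampling against classes that fit every labeling. Recent papers hide the audit set from the provider [5] or bound sample complexity under model updates [6]. Our games and the idea of ranking by distance to the boundary, called RASC, come from [3].

An audit that leaves no decision changeable is a teaching set [7], or version space compression set. Wiener et al. [8] bound its size, up to logarithms, by the VC dimension times the disagreement coefficient, whose limit is $O(d)$ for smooth problems [9]. The closest exact result is Kabluchko's [10]: the isotropic Poisson zero cell has $(1+o(1))\sqrt{2\pi/3}\,d^{3/2}$ facets on average. These results concern the endpoint at which manipulation vanishes. Margin-based active learning [11] controls population error for log-concave features. To our knowledge, none of this work gives the value of the game as a function of $B$.

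Our proofs adapt the isotropic positions of Lewis and Forster [12, 13], perceptron-based covering [14], double sampling [4], Gaussian min-max comparison [15, 16], and the greedy encoder for sparse regression codes [17].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change between occurrences.

### 2.1 Classification Setup

The dataset $D$ has $n$ individuals, with features $x_i\in\mathbb R^d$ and groups $a_i\in\{0,1\}$. The group sizes are $s_0,s_1$, and $s_{\min}$ is the smaller. If $S\subseteq D$ meets both groups, the *gap* of $h$ on $S$ is its acceptance rate in group 0 minus its acceptance rate in group 1. The demographic parity violation $\Delta(S,h)$ is the absolute gap, and $\Delta(h)=\Delta(D,h)$.

The class $\mathcal H$ consists of all classifiers $\mathbf 1[f\ge0]$ with $f$ affine.

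### 2.2 Auditing Setup

The certified classifier is $h^\star=\mathbf 1[m\ge0]$, where the *score* $m$ is affine and nonconstant. Choose $z=(1,z^{(2)},\dots,z^{(d)})$ so that $(m,z)$ is a basis of the affine functions. Put $m_i=m(x_i)$, $z_i=z(x_i)$ and $y_i=\operatorname{sign}m_i$. In our models $m_i\neq0$ almost surely.

A classifier $h$ *flips* $i$ if $h(x_i)\ne h^\star(x_i)$. It is *consistent* with $S$ if it flips no member of $S$.

**Group-wise notation.** The *cell* $X_{aj}$ contains the members of group $a$ with prediction $j$ under $h^\star$. Members of $X_{00}\cup X_{11}$ are *targets*. Flipping a target raises the gap, and flipping anyone else lowers it.

## 3 Formulation for Worst-case Analysis

As in [3], the auditor knows $D$ and $h^\star$ and moves first. The value of the **budgeted audit** is
$$
\mathrm{WCD}_B(h^\star)=\min_{S\subseteq D,\ |S|\le B}\ \ \max_{h\in\mathcal H\text{ consistent with }S}\big(\Delta(h)-\Delta(h^\star)\big).
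$$
The value $\mathrm{WCD}_{B,\alpha}(h^\star)$ of the **budgeted $\alpha$-tolerant audit** restricts the minimum to sets with $|\Delta(S,h^\star)-\Delta(h^\star)|\le\alpha$.

## 4 Quantifying the Limits of Fairness Audits for Linear Classifiers

Complete proofs are in Appendix A.

### 4.1 Budgeted Audits with Arbitrary Features

A bound independent of $n$ needs some condition on the data. For example, place all accepted individuals at one point of the plane, and the rejected ones in $2B$ equal clusters on a short circular arc bulging towards it. Every audit misses a cluster, and a line can flip that cluster alone. The following condition excludes such an empty strip around the boundary.

**Assumption 1.** The $z_i$ and $a_i$ are fixed and arbitrary. The scores $m_i$ are independent and have no atoms. For some $\kappa\ge2$, all $i$, both signs $y$ and all $0<r\le r'$,
$$
\Pr(0<ym_i\le r)\ \ge\ \frac{r}{\kappa r'}\,\Pr(|m_i|\le r'). \tag{1}
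$$

Unimodal laws symmetric about zero satisfy (1) with $\kappa=2$. A density that is at most $M$ everywhere and at least $c$ on $[-r_0,r_0]$ satisfies it with $\kappa=\max\{2M/c,\,1/(cr_0)\}$. The $z_i$ may be discrete, sparse, repeated or arbitrarily large.

**Audit Strategy.** Let $T=\lfloor B/(2d)\rfloor$ and $F_i(r)=\Pr(|m_i|\le r)$. Lemma A.2 provides a subspace $V$ containing all but at most $T(d-\dim V)$ of the $z_i$, and an invertible map $A$ on $V$, such that
$$
\sum_{i:\,z_i\in V}F_i(|Az_i|)\,\frac{(Az_i)(Az_i)^\top}{|Az_i|^2}=T\,\mathrm{Id}_V. \tag{2}
$$
The auditor inspects
$$
S=\{i:z_i\notin V\}\cup\{i:z_i\in V,\ |m_i|\le|Az_i|\}. \tag{3}
$$

**Theorem 1 (Inverse-Square Law under Budgeted Audit).** *There is a universal constant $C$ with the following property. Suppose Assumption 1 holds and $B\ge C\kappa d\log^2(2d)$. With probability at least $1-d/B-(2d)^{-10}$, the set (3) has size at most $B$, and every $h\in\mathcal H$ consistent with it flips at most*
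$$
k=C\kappa^3\,\frac{d^3}{B^2}\log\frac Bd
$$
*individuals. In particular, $\mathrm{WCD}_B(h^\star)\le k/s_{\min}$. If also $B\ge C\kappa d^{3/2}$, one may take $k=0$.*

**Interpretation.** Doubling the budget divides the bound by nearly four, and enlarging the dataset does not increase it. The audit does not use the group labels, so it protects every choice of sensitive attribute at once.

Tolerance costs only a constant factor in the budget. Suppose $\Delta(h^\star)\le1/2$, $B\ge1/\alpha$, and each cell has at least $4B$ members. Enlarge $S$ until each group contributes $4B$ individuals, of whom $\lceil2B(1-\Delta(h^\star))\rceil$ are targets. This set has size $8B$ and is $\alpha$-tolerant.

**Proof sketch.** In the coordinates (2), the audit confines the change of coefficients to a ball of radius $\rho=O(\kappa\sqrt d/T)$. Flipping individuals whose normalized margin $|m_i|/|Az_i|$ is about $\tau$ is then a large-margin problem of effective dimension $\rho^2/\tau^2$. Up to a logarithm, only $\kappa\rho^2/\tau$ such flips can avoid the audit. We sum over $\tau=1,2,4,\dots$

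### 4.2 Budgeted and $\alpha$-Tolerant Audits with Gaussian Groups

**Assumption 2.** We let $d\to\infty$, with $s_a/n\to p_a\in(0,1)$. The features $x_i\sim N(\mu_{a_i},I_d)$ are independent, and the score is the first coordinate. The means are
$$
\mu_1=(\nu,0,\dots,0),\qquad \mu_0=\mu_1+\delta,\qquad\delta=(\delta_1,\delta_2,0,\dots,0),
$$
with fixed $\nu\in\mathbb R$ and $\delta_1,\delta_2\ge0$.

Two Gaussian groups with a common nonsingular covariance, together with a fixed linear classifier, take this form after an affine change of coordinates and possibly an exchange of the groups.

The limiting initial violation is $\Delta^\star=\Phi(\nu+\delta_1)-\Phi(\nu)$. The score densities at the threshold are $f_0=\Phi'(\nu+\delta_1)$ and $f_1=\Phi'(\nu)$. Define
$$
q_a=\frac{p_af_a}{2(p_0f_0+p_1f_1)},\qquad
\Gamma_\alpha=\min\Big\{\sum_{a}\frac{q_a}{\varphi_a\sqrt{p_a}}:\ 0<\varphi_a\le1,\ \ \varphi_0+\varphi_1\le1+\Delta^\star+\alpha\Big\}.
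$$
In particular, $\Gamma_1=\sum_aq_a/\sqrt{p_a}$.

**Theorem 2 (Exact Value of Both Games).** *Suppose Assumption 2 holds with $\delta_1>0$, and fix $\alpha>0$. If $B/d\to\infty$, $B=o(d^{3/2})$ and $B=o(n)$, then*
$$
\mathrm{WCD}_B(h^\star)=(1+o_P(1))\,\frac{2\pi}{3}\,\Gamma_1^2\,\frac{d^3}{nB^2},\qquad
\mathrm{WCD}_{B,\alpha}(h^\star)=(1+o_P(1))\,\frac{2\pi}{3}\,\Gamma_\alpha^2\,\frac{d^3}{nB^2}.
$$
*If $n/d^{3/2}\to\infty$, the least budget with $\mathrm{WCD}_B(h^\star)=0$ is $(1+o_P(1))\sqrt{\pi/6}\,d^{3/2}$.*

**Interpretation.** Conditionally on the $z_i$, this model satisfies Assumption 1 with constant $\kappa$. Theorem 1 is therefore sharp up to the factor $\log(B/d)$.

An asymptotically optimal audit takes the nearest points from each cell, as RASC does. The number of targets from group $a$ is proportional to $f_a\sqrt{p_a}$, and they make up a share $\varphi_a$ of that group's sample. Representativeness multiplies the manipulation by $(\Gamma_\alpha/\Gamma_1)^2$, which is at most $4$.

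**Proof sketch.** Rank individuals by distance to the boundary. Lemma A.5 shows that a set of individuals with ranks $j_1,\dots,j_k\gg d$ can be flipped together essentially when
$$
j_1^2+\dots+j_k^2\le\tfrac{2\pi}{3}\,d^3.
$$
Below this level the company can flip the set and nobody else. Above it, the nearest $O(d)$ individuals already prevent the flip. The criterion holds for all sets simultaneously, which reduces the game to an allocation problem.

### 4.3 Audits with Budget below the Dimension

**Theorem 3 (Exact Value below the Dimension).** *Suppose Assumption 2 holds with $\delta_2>0$, and fix $\alpha>0$. Let $B\to\infty$, $n/B\to\infty$ and $(B/d)\log(n/B)\to R\in(0,\infty)$. Let $\omega\in(\delta_1,|\delta|)$ solve*
$$
\omega^2(\omega^2-\delta_1^2)=e^{-2R}\,|\delta|^2\delta_2^2 .
$$
*Then $\mathrm{WCD}_B(h^\star)$ and $\mathrm{WCD}_{B,\alpha}(h^\star)$ both converge in probability to*
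$$
2\Phi(\omega/2)-1-\Delta^\star .
$$
*If the audit set is instead chosen using only scores, groups and independent randomness, the company's best gain converges in probability to $2\Phi(|\delta|/2)-1-\Delta^\star$. This is also its gain with no audit.*

**Interpretation.** For a fair certified model, $\delta_1=0$ and $\omega=|\delta|e^{-R/2}$. When $n=d^2$, for example, a budget of $O(d\log(1/\varepsilon)/\log d)$ holds manipulation below any fixed $\varepsilon$. An audit can thus be effective with far fewer inspections than the model has parameters. At this scale tolerance is free, and neither RASC nor random sampling helps.

**Proof sketch.** Nonnegative combinations of the signed vectors $y_ix_i$, $i\in S$, give inequalities that the company must obey. The auditor needs combinations close to $\delta$ and to $-\delta$, and a greedy encoder finds them. Conversely, there are only $e^{(R+o(1))d}$ audit sets. Nonnegativity prevents the two approximations from sharing their cost, so their exponents add up to at most $R$.

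## 5 Illustrating the Theoretical Limits

Take equal groups, $\delta_1,\delta_2>0$, and a threshold midway between the mean scores. Put $t=\min\{1,\Delta^\star+\alpha\}$. Under their respective hypotheses, Theorems 2 and 3 give the following values.

| Budget | Leading term of $\mathrm{WCD}_B$ | Factor for $\alpha$-tolerance |
|---|---|---|
| $B\sim Rd/\log(n/B)$ | $2\Phi(\omega/2)-2\Phi(\delta_1/2)$ | $1$ |
| $d\ll B\ll d^{3/2}$ | $\pi d^3/(3nB^2)$ | $4/(1+t)^2$ |

In both rows, the unrestricted company of [3] gains $1-\Delta^\star-o(1)$.

The flip criterion can be checked against [10]. For $k=1$ it gives Kabluchko's constant $\sqrt{2\pi/3}$. For fixed $k$, the proportion of $k$-tuples of individually flippable points that can be flipped together tends to the volume of the positive part of the unit $k$-ball. This is the factor in his formula for faces of codimension $k$.

## 6 Discussion and Conclusion

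Against a linear company on regular data, a budget independent of $n$ protects all but about $d^3/B^2$ individuals. The Gaussian results also show that the right audit depends on the budget. Above the dimension, the auditor should inspect borderline cases. Below it, the auditor should choose individuals whose features combine to reproduce the difference between the groups.

Several limitations remain. As in [3], the auditor knows $h^\star$ and fairness is measured on $D$. Constructing the set (3) uses the laws $F_i$, although the bound on the value of the game does not depend on knowing them. We have not determined the exact value for $B\asymp d$, whether the logarithm in Theorem 1 is needed, or the corresponding law for neural networks.

## References

[1] T. Yan, C. Zhang. Active fairness auditing. ICML, 2022.

[2] A. Godinot, E. Le Merrer, G. Trédan, C. Penzo, F. Taïani. Under manipulations, are some AI models harder to audit? SaTML, 2024.

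[3] R. Verma, P. Manisha, S. Gujar. Fairness auditing: Lower bounds on company manipulation. arXiv:2608.00568.

[4] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

[5] A. Godinot, S. Azogagh, J. Ferry, S. Gambs. Manipulation-proof oblivious audits against deceptive model providers. arXiv:2608.04365.

[6] A. Ajarra, D. Basu. Auditing fairness under model updates. arXiv:2601.05909.

[7] S. Goldman, M. Kearns. On the complexity of teaching. J. Comput. Syst. Sci., 1995.

[8] Y. Wiener, S. Hanneke, R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. JMLR, 2015.

[9] S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095.

[10] Z. Kabluchko. Face numbers of high-dimensional Poisson zero cells. arXiv:2110.08201.

[11] M.-F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. COLT, 2013.

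[12] D. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.

[14] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[15] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.

[16] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. COLT, 2015.

[17] R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. IEEE Trans. Inf. Theory, 2014.

## A Omitted Proofs

Write $h=\mathbf 1[\lambda m-\langle v,z\rangle\ge0]$. If $h$ does not flip $i$, then $\langle v,y_iz_i\rangle\le\lambda|m_i|$. If it flips $i$, the reverse weak inequality holds.

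**Lemma A.1 (Normalization).** *Let $S\neq\emptyset$, and let the subspace $V$ contain $z_i$ for all $i\in S$. If*
$$
P=\{v\in V:\langle v,y_iz_i\rangle\le|m_i|\text{ for all }i\in S\}
$$
*is bounded, then every classifier consistent with $S$ has $\lambda>0$, and so can be written with $\lambda=1$.*

*Proof.* Suppose $\lambda\le0$. All nonnegative multiples of the projection of $v$ on $V$ lie in $P$, so that projection is zero. Consistency then forces $\lambda=0$. Thus $h=1$ on $S$, and all $y_i$ with $i\in S$ equal $1$. But then the projection of $(-1,0,\dots,0)$ on $V$ is nonzero and spans a ray in $P$, a contradiction. ∎

### A.1 Proof of Theorem 1

**Lemma A.2 (Isotropic Position).** *The subspace $V$ and the map $A$ in (2) exist.*

*Proof.* Among the subspaces minimizing $\#\{i:z_i\notin V\}+T\dim V$, take one of least dimension $d'$. Comparison with $\mathbb R^d$ shows that it misses at most $T(d-d')$ points. If $d'=0$ we are done. Otherwise let $I=\{i:z_i\in V\}$.

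By minimality, every subspace of codimension $k\ge1$ in $V$ misses at least $Tk+1$ points of $I$. By compactness there is $c>0$ such that, for every $k$-dimensional $E\subseteq V$, at least $Tk+1$ of these points have a projection on $E$ of length at least $c$. Constants in this proof may depend on the data.

Consider
$$
\Psi(A)=\sum_{i\in I}\int_0^{\ell_i}F_i(e^u)\,du-T\log|\det A|,\qquad \ell_i=\log|Az_i|.
$$
Let $e^{u_1}\ge\dots\ge e^{u_{d'}}$ be the singular values of $A$. At least $Tk+1$ of the $\ell_i$ are at least $u_k-C$, and all are at least $u_{d'}-C$. Hence
$$
\sum_i(\ell_i)_+\ge(u_1)_++T\sum_k(u_k)_+-C,\qquad\sum_i(\ell_i)_-\le n(u_{d'})_-+C .
$$
Since $F_i$ rises from $0$ to $1$, each integral is at least $(1-\eta)(\ell_i)_+-\eta(\ell_i)_--C_\eta$, for every $\eta\in(0,1)$. Therefore
$$
\Psi(A)\ge(1-\eta-\eta Td)(u_1)_++(T-\eta n)(u_{d'})_--C_\eta .
$$
For small $\eta$ this shows that $\Psi$ has compact sublevel sets, so it has a minimizer $A$. Differentiating $\Psi((\mathrm{Id}+\epsilon M)A)$ at $\epsilon=0$, for every matrix $M$, gives (2). ∎

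**Lemma A.3 (Separating Families).** *For unit vectors $u_1,\dots,u_N$ and $\gamma\in(0,1]$, there is a family $\mathcal F$ of subsets of $[N]$ with the following property. For every $|v|\le1$, some $F\in\mathcal F$ contains all $i$ with $\langle v,u_i\rangle\ge\gamma$ and no $i$ with $\langle v,u_i\rangle\le\gamma/2$. If the vectors are random and $N$ is a sum of independent Bernoulli variables with total mean at most $\mu$, then*
$$
\log\mathbb E|\mathcal F|\le51\gamma^{-2}\log\big(41(1+\mu\gamma^2)\big).
$$

*Proof.* The vector $(v,-3\gamma/4)$ has norm at most $5/4$. It separates the two sets of lifted points $(u_i,1)$, with inner products at least $\gamma/4$ in absolute value. By the perceptron convergence theorem, a sum of at most $M=\lceil50/\gamma^2\rceil$ vectors $\pm(u_i,1)$ also separates them strictly. Let $\mathcal F$ consist of the positive sides of all such sums. Then
$$
|\mathcal F|\le\binom{2N+M}{M}\le x^{-M}(1+x)^{2N+M}\qquad(0<x\le1).
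$$
Now use $\mathbb E(1+x)^{2N}\le e^{3x\mu}$ with $x=M/(M+\mu)$. This gives $\mathbb E|\mathcal F|\le(2e^3(1+\mu/M))^M$. ∎

If $I$ is empty, everyone is audited and $n\le Td$. Assume otherwise, and for $i\in I$ put
$$
e_i=\frac{Az_i}{|Az_i|},\qquad u_i=y_ie_i,\qquad t_i=\frac{|m_i|}{|Az_i|},\qquad w_i=\Pr(t_i\le1).
$$
By (2), $\sum_iw_ie_ie_i^\top=T\,\mathrm{Id}_V$ and $\sum_iw_i=Td'\le Td$.

**Lemma A.4 (Radius after the Audit).** *There is a universal $C_2\ge1$ such that, with probability at least $1-(2d)^{-10}$, every $v\in V$ satisfying $\langle v,u_i\rangle\le t_i$ whenever $t_i\le1$ has*
$$
|v|<\rho:=C_2\kappa\sqrt d/T.
$$

*Proof.* Let $\gamma_j=2^j/(2\sqrt d)$ for $0\le j\le J$, where $J$ is maximal with $\gamma_J\le1$. Put $\beta_j=(j+1)^{-2}+(J+1)^{-1}$, so that $\sum_j\beta_j\le3$. For a unit vector $v\in V$, let $W_j(v)=\sum_iw_i\mathbf 1[|\langle v,e_i\rangle|\ge\gamma_j]$. Then
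$$
T=\sum_iw_i\langle v,e_i\rangle^2\le\frac T4+\sum_j4\gamma_j^2W_j(v).
$$
So $W_j(v)\ge\beta_jT/(16\gamma_j^2)$ for some $j$. We then say that $v$ has *level* $j$.

Fix $j$. For a large constant $C_1$, put $\theta_j=C_1(j+1)/\beta_j$ and $\tau_j=\kappa\theta_j/T$. We have $\theta_j\le C_1\min\{(j+1)^3,(J+1)^2\}$, so the budget hypothesis gives $\tau_j\le1$. By (1), for each sign $y$,
$$
\Pr(y_i=y,\ t_i\le\tau_j)\ge\theta_jw_i/T .
$$
By thinning, we obtain independent vectors $\xi_i\in\{e_i,-e_i,0\}$ that take each nonzero value with probability exactly $\theta_jw_i/T$, and such that $\xi_i\ne0$ implies $\xi_i=u_i$ and $t_i\le\tau_j$. For $v$ of level $j$,
$$
\sum_i\Pr(\langle v,\xi_i\rangle\ge\gamma_j)\ge2k_j,\qquad k_j:=\frac{C_1(j+1)}{32\gamma_j^2}.
$$

Let $E_j$ be the event that some $v$ of level $j$ has $\langle v,\xi_i\rangle\le\gamma_j/2$ for all $i$. Draw an independent copy $(\xi_i')$. Given $(\xi_i)$ and such a $v$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $k_j$ indices have $\langle v,\xi'_i\rangle\ge\gamma_j$.

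Apply Lemma A.3 to the nonzero vectors of both copies, whose expected number is at most $4\theta_jd$. In the situation just described, some $F\in\mathcal F$ of size at least $k_j$ lies wholly in the second copy. Exchanging each pair $\xi_i,\xi_i'$ by a fair coin preserves the joint law. Under these exchanges, a given such $F$ lands wholly in the second copy with probability at most $2^{-k_j}$. Thus, for large $C_1$,
$$
\Pr(E_j)\le2^{1-k_j}\exp\big(C\gamma_j^{-2}(j+1)\log C_1\big)\le\exp\big(-cC_1(j+1)\gamma_j^{-2}\big).
$$
Since $(j+1)\gamma_j^{-2}\ge J+1\ge\frac12\log_2(4d)$, these probabilities sum to at most $(2d)^{-10}$.

Suppose no $E_j$ occurs. Each unit vector $v$ of level $j$ then has an audited $i$ with $t_i\le\tau_j$ and $\langle v,u_i\rangle>\gamma_j/2$. The multiple $rv$ can satisfy this constraint only if
$$
r<\frac{2\tau_j}{\gamma_j}\le\frac{4C_1\kappa\sqrt d}{T}\cdot\frac{(j+1)^3}{2^j}\le\rho .\qquad∎
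$$

*Proof of Theorem 1.* The number of $i\in I$ with $t_i\le1$ has mean $Td'$. By Bernstein's inequality, $|S|\le2Td\le B$ except with probability $e^{-T/3}$.

On the event of Lemma A.4, Lemma A.1 applies to $S\cap I$. Every consistent classifier then acts on $I$ as $\mathbf 1[m-\langle v,Az\rangle\ge0]$ with $|v|<\rho$. An individual that it flips satisfies $1<t_i\le\langle v,u_i\rangle<\rho$. If $\rho\le1$ there is none, which proves the last assertion of the theorem.

Otherwise fix $\tau\in\{1,2,4,\dots\}$ with $\tau<\rho$. Call $i$ *low* if $t_i\le1/2$. Let $I_\tau$ consist of the low indices and those with $\tau<t_i\le2\tau$. By (1), $\mathbb E|I_\tau|\le2\kappa\tau Td$.

Condition on $I_\tau$ and on the signs of its members. By (1) again, each member is low with probability at least $1/(4\kappa\tau)$, independently. Apply Lemma A.3 to $(u_i)_{i\in I_\tau}$ with $\gamma=\tau/\rho$. The family is determined by the conditioning, and
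$$
\log\mathbb E|\mathcal F|\le C(\rho/\tau)^2\log(\tau T).
$$
A given set of size $k$ contains no low index with conditional probability at most $e^{-k/(4\kappa\tau)}$. Hence, except with probability $1/(100\tau T)$, every $F\in\mathcal F$ without a low index satisfies
$$
|F|\le4\kappa\tau\big(\log\mathbb E|\mathcal F|+\log(100\tau T)\big)\le C\kappa\rho^2\,\frac{\log(\tau T)}{\tau}. \tag{4}
$$

For a consistent classifier, take the set $F$ associated with $v/\rho$. It contains every flipped $i$ with $\tau<t_i\le2\tau$. It contains no low index, because low indices are audited and so satisfy $\langle v,u_i\rangle\le1/2\le\tau/2$. Thus (4) bounds the number of flips in this range.

Summing over $\tau$ gives at most $C\kappa\rho^2\log T\le C\kappa^3d^3B^{-2}\log(B/d)$ flips. The total failure probability is at most $e^{-T/3}+1/(50T)+(2d)^{-10}\le d/B+(2d)^{-10}$. ∎

### A.2 Proof of Theorem 2

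From now on, constants may depend on the fixed parameters of Assumption 2 and on fixed accuracy parameters. "With high probability" means with probability tending to one.

Let $\mu_a'$ denote the last $d-1$ coordinates of $\mu_a$. Then
$$
y_ix_i=(|m_i|,\ g_i+y_i\mu'_{a_i}), \tag{5}
$$
where the $g_i\sim N(0,I_{d-1})$ are independent of each other and of all scores. In this subsection put $t_i=2n(p_0f_0+p_1f_1)|m_i|/d$. Chernoff bounds give, with high probability,
$$
\#\{i\in X_{aj}:t_i\le t\}=(1+o(1))\,q_atd,\qquad \#\{i:t_i\le t'\}\le Ct'd\quad\text{for all }t'\ge1. \tag{6}
$$
The first estimate holds for every fixed $t>0$, and for any finitely many prescribed sequences $t\to\infty$ with $td=o(n)$. We condition on scores satisfying (6). Note that $q_0+q_1=1/2$.

**Gaussian comparison.** Let $G\in\mathbb R^{N\times k}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^k$ have independent standard normal entries. For a compact set $\mathcal C$ of pairs $(v,b)\in\mathbb R^k\times\mathbb R^N$, put
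$$
M_1=\min_{\mathcal C}\max_{c\ge0,\,|c|\le1}\langle c,Gv+b\rangle,\qquad
M_2=\min_{\mathcal C}\max_{c\ge0,\,|c|\le1}\big(\langle c,|v|g+b\rangle+|c|\langle g',v\rangle\big).
$$
Gordon's inequality gives $\Pr(M_1<x)\le2\Pr(M_2\le x)$ for every $x$ [15, 16]. If $b$ is fixed and $v$ ranges over a ball, then also $\Pr(M_1>x)\le2\Pr(M_2\ge x)$ [16]. Let $x\downarrow0$, and in the second case take $v=-rg'/|g'|$. We obtain
$$
\Pr\big(\exists(v,b)\in\mathcal C:\ Gv+b\le0\big)\le2\Pr\big(\exists(v,b)\in\mathcal C:\ |(|v|g+b)_+|\le|v||g'|\big), \tag{7}
$$
$$
\Pr\big(Gv+b\le0\text{ has no solution }v\big)\le2\Pr\big(|(rg+b)_+|>r|g'|\big)\qquad(r>0). \tag{8}
$$

The norms on the right are Lipschitz functions of Gaussian vectors. For bounded $r=|v|$ and fixed $\eta>0$, each lies within $\eta\sqrt d$ of its root mean square with probability $1-e^{-cd}$. When we use (7), $N=O(d)$ and the norms depend on three bounded real parameters. They are $O(\sqrt d)$-Lipschitz in these parameters when $|g|,|g'|=O(\sqrt d)$. A finite grid therefore makes the estimates uniform.

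Put $\sigma^2=2\pi/3$. Given a sequence $T\to\infty$, call a set $K$ *remote* if $t_i\ge T$ for all $i\in K$. Its *cost* is $\mathcal E(K)=\sum_{i\in K}t_i^2$.

**Lemma A.5 (Flip Criterion).** *Let $n/d\to\infty$ and fix $\varepsilon\in(0,1)$. There is a constant $\Lambda$ such that, with high probability, the following hold for $S_0=\{i:t_i\le\Lambda\}$ and all remote sets $K$.*

*(a) If some classifier consistent with $S_0$ flips all of $K$, then $\mathcal E(K)\le(1+\varepsilon)\sigma^2d$.*

*(b) If $\mathcal E(K)\le(1-\varepsilon)\sigma^2d$, then some $h\in\mathcal H$ flips exactly $K$.*

*Proof.* **Step 1: there are few candidates.** For every fixed $\eta>0$, the number of remote sets of cost at most $Cd$ is, by (6), at most
$$
e^{\eta Cd}\prod_{t_i\ge T}(1+e^{-\eta t_i^2})\le e^{\eta Cd+o(d)}.
$$
So there are $e^{o(d)}$ of them, and a failure probability $e^{-cd}$ for each one suffices.

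**Step 2: the coefficients are bounded.** After rescaling, a classifier with $\lambda=1$ leaves $i$ unchanged only if
$$
\langle v,g_i\rangle+y_io_{a_i}\le t_i, \tag{9}
$$
and flips $i$ only if the reverse weak inequality holds. Here $v\in\mathbb R^{d-1}$ and $o_a=v_0+\langle v,\mu_a'\rangle$, where $v_0$ is the coefficient of the constant function.

Treat $o\in\mathbb R^2$ as free, and let $Z$ be the set of $(v,o)$ satisfying (9) on $S_0$. It is convex and contains $0$. Put $\|(v,o)\|^2=|v|^2+2\sum_aq_ao_a^2$. By (6), the vector $(|v|g+yo)_+$, indexed by $S_0$, has mean square
$$
(1+o(1))\,\Lambda d\,\|(v,o)\|^2/2 .
$$
Also $|(t_i)_{i\in S_0}|\le(1+o(1))\Lambda^{3/2}\sqrt d$.

Take $\Lambda\ge8$ and $\rho_0=2\Lambda^{3/2}$. With probability $1-e^{-cd}$, throughout the sphere $\|(v,o)\|=\rho_0$,
$$
|(|v|g+yo-t)_+|-|v||g'|\ge(2\rho_0-\Lambda^{3/2}-\rho_0-1)\sqrt d>0 .
$$
By (7), $Z$ misses this sphere with probability $1-e^{-cd}$, and then lies inside it. By Lemma A.1, every classifier consistent with $S_0$ is then represented in $Z$.

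**Step 3: the extent of $Z$ in a fixed direction.** For a standard normal variable $\xi$, define
$$
Q_\Lambda(L)=\int_0^\Lambda\mathbb E(L\xi-t)_+^2\,dt,\qquad\text{so that}\qquad Q_\infty(L)=\frac{2L^3}{3\sqrt{2\pi}} .
$$
The function $L^2-Q_\infty(L)$ has maximum $\sigma^2$, attained at $L^2=2\pi$.

Fix $s$ with $\sigma<s<\sigma\sqrt{1+\varepsilon}$. For large $\Lambda$,
$$
Q_\Lambda(L)>L^2-s^2\qquad\text{for all }L\ge0. \tag{10}
$$
To see this, choose $L_0>0$ with $Q_\infty(L_0)=2L_0^2$. On $[0,L_0]$, $Q_\Lambda$ converges uniformly to $Q_\infty$. For $L\ge L_0$, use that $Q_\Lambda(L)/L^2$ is increasing. Fix such a $\Lambda\geq 8$.

Let $u$ be a fixed unit vector. Consider $v=su+v'$ with $v'\perp u$ and $r=|v'|$. Condition on $\xi_i=\langle u,g_i\rangle$ and apply (7) to $v'$, with offset $s\xi+yo-t$, over the bounded range from Step 2. Then average over $\xi$.

The entries of $rg+s\xi$ are independent normals with variance $L^2=r^2+s^2$. Within each group, both signs $y_i$ have the same limiting counts. By convexity in $o$, the limiting mean square of $d^{-1/2}|(rg+s\xi+yo-t)_+|$ is therefore at least $Q_\Lambda(L)$. By (10) this exceeds $r^2$, uniformly on the bounded range. So with probability $1-e^{-cd}$, no point of $Z$ has $\langle u,v\rangle=s$. Since $Z$ is convex and contains $0$,
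$$
\Pr\Big(\sup_Z\langle u,v\rangle>s\Big)\le e^{-cd}. \tag{11}
$$

**Step 4: proof of (a).** By Step 2, a flipped individual has $t_i\le C(|g_i|+1)$. By (6) and Gaussian tails, with high probability nobody with $t_i\ge C'\sqrt d$ satisfies this inequality, for a large constant $C'$. If (a) fails, we can therefore pass to a flipped remote subset $K$ with $(1+\varepsilon)\sigma^2d<\mathcal E(K)\le C''d$.

Fix such a candidate $K$. The vector $Y=\sum_{i\in K}t_ig_i$ has law $N(0,\mathcal E(K)I)$ and is independent of $Z$. By (11), with probability $1-e^{-cd}$,
$$
\sup_Z\langle v,Y\rangle\le s(1+\eta)\sqrt{\mathcal E(K)\,d}.
$$
Multiplying the flip inequalities by $t_i$ and adding them gives $\langle v,Y\rangle\ge(1-C/T)\mathcal E(K)$. For small $\eta$ and large $d$, these two bounds are incompatible. Step 1 completes the proof of (a).

**Step 5: proof of (b).** Set $v_0$ and the coefficient of the second feature to zero. Then $o=0$, and we work in dimension $d-2$.

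Fix a nonempty $K$ as in (b). Since $|K|\le\sigma^2d/T^2=o(d)$, the matrix with rows $(g_i)_{i\in K}$ has least singular value at least $(1-\eta)\sqrt d$, with probability $1-e^{-cd}$. Its row space then contains a vector $v_K$ with $\langle v_K,g_i\rangle=(1+\eta)t_i$ on $K$ and
$$
s_K:=|v_K|\le\sigma':=\frac{1+\eta}{1-\eta}\sqrt{1-\varepsilon}\,\sigma<\sigma ,
$$
provided $\eta$ is small.

Condition on these rows. For $i\notin K$, write $\langle v_K,g_i\rangle=s_K\xi_i$. The components of these $g_i$ orthogonal to the row space form a Gaussian matrix $G$, independent of $\xi$, with $(1-o(1))d$ columns. Apply (8) with $b=s_K\xi-t$ and $r^2=2\pi-s_K^2$. By (6),
$$
\mathbb E|(rg+s_K\xi-t)_+|^2\le\big(Q_\infty(\sqrt{2\pi})+o(1)\big)d=(2\pi-\sigma^2+o(1))\,d,
$$
whereas $r^2\,\mathbb E|g'|^2\ge(2\pi-\sigma'^2-o(1))d$.

Thus, with probability $1-e^{-cd}$, there is $v'$ orthogonal to the row space with $\langle v_K+v',g_i\rangle\le t_i$ for all $i\notin K$. The vector $(v_K+v')/(1+\eta/2)$ makes every inequality strict and flips exactly $K$. Step 1 finishes the proof. ∎

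*Proof of Theorem 2.* We treat the tolerant game. For the budgeted game, set $\alpha=1$ and omit the tolerance checks. Fix a small $\varepsilon$, take $T=\sqrt{B/d}$, and put
$$
\tau_a=\frac{B}{d\,\Gamma_\alpha\sqrt{p_a}},\qquad \mathcal V=\frac{\sigma^2\Gamma_\alpha^2d^3}{nB^2}=\frac{\sigma^2d}{np_a\tau_a^2}\quad(a=0,1).
$$
If targets form a share $\varphi_a$ of the audited members of group $a$, then
$$
\Delta(S,h^\star)=|1-\varphi_0-\varphi_1|. \tag{12}
$$

*Upper bound.* Let $(\varphi_0,\varphi_1)$ attain $\Gamma_\alpha$. Then $\varphi_0+\varphi_1=1+\min\{1,\Delta^\star+\alpha\}$. In group $a$, audit all targets with $t_i\le(1-2\varepsilon)\tau_a$. Add the nearest non-targets until the target share is $(1-\varepsilon)\varphi_a+o(1)$.

By (6), this set has size $(1+o(1))B(1-2\varepsilon)/(1-\varepsilon)\le B$. By (12), its violation converges to a number strictly between $\Delta^\star$ and $\Delta^\star+\alpha$, so it is $\alpha$-tolerant. It contains $S_0$, because it includes the nearest $\Theta(B)$ members of each cell.

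Suppose a consistent classifier flips $k_a$ targets in group $a$. Lemma A.5(a) gives
$$
(1-2\varepsilon)^2\sum_ak_a\tau_a^2\le(1+\varepsilon)\sigma^2d .
$$
The gap therefore rises by at most $\sum_ak_a/s_a\le(1+O(\varepsilon))\mathcal V$. The total number of flips is at most $CTd+o(d)=o(n)$, so the gap stays positive. The same bound thus holds for the increase in $\Delta$.

*Lower bound.* Let a feasible audit contain $n_a$ targets from group $a$. Suppose $n_a>(1+\varepsilon)q_a\tau_ad$ for both groups. By (12) and the continuity of $\Gamma_\alpha$ in $\alpha$,
$$
|S|=\sum_a\frac{n_a}{\varphi_a}\ge(1+\varepsilon-o(1))B,
$$
which is impossible. So some group has $n_a\le(1+\varepsilon)q_a\tau_ad$.

By (6), this group has $\Omega(B)$ unaudited targets with $T\le t_i\le(1+2\varepsilon)\tau_a$. Choose
$$
k=\Big\lfloor\frac{(1-\varepsilon)\sigma^2d}{(1+2\varepsilon)^2\tau_a^2}\Big\rfloor=o(d)
$$
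of them. By Lemma A.5(b), the company can flip exactly these. Since $B=o(d^{3/2})$, we have $k\to\infty$, and the gain is $k/s_a\ge(1-O(\varepsilon))\mathcal V$.

*The zero threshold.* Take $T=d^{1/4}$. Audit $S_0$ and all targets with $t_i^2\le(1+\varepsilon)\sigma^2d$. By (a), no target can be flipped, and the gap stays positive as before. Hence the value is zero. Conversely, by (b), an audit of value zero contains every target with $T^2\le t_i^2\le(1-\varepsilon)\sigma^2d$. By (6), both counts are $(1+O(\varepsilon))\,\sigma d^{3/2}/2$, and $\sigma/2=\sqrt{\pi/6}$. ∎

### A.3 Proof of Theorem 3

Put $L=\log(n/B)$. The hypotheses give $L\to\infty$, $L=o(d)$, $B=o(d)$ and $n/d\to\infty$. By VC uniform convergence, empirical and population gaps differ by $o_P(1)$, uniformly over $\mathcal H$.

For $h=\mathbf 1[\langle w,x\rangle\ge\theta]$ with $|w|=1$, the population violation is
$$
|\Phi(\langle w,\mu_0\rangle-\theta)-\Phi(\langle w,\mu_1\rangle-\theta)|\le2\Phi(|\langle w,\delta\rangle|/2)-1. \tag{13}
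$$
Equality holds at $\theta=\langle w,\mu_0+\mu_1\rangle/2$. The left side tends to zero as $|\theta|\to\infty$, uniformly in $w$. The equation for $\omega$ says that $R=R_1+R_2$, where
$$
R_1=\log\frac{|\delta|}{\omega},\qquad R_2=\log\frac{\delta_2}{\sqrt{\omega^2-\delta_1^2}} .
$$

*Upper bound.* Condition on the cells. Divide each cell, in index order, into blocks of size $\lceil n/B\rceil$, discarding the remainders. There are $(1-o(1))B$ blocks, and at most $B$. We audit one individual from each. This preserves the cell proportions up to $o(1)$, so the audit is $\alpha$-tolerant.

Fix a small $\eta>0$ and put $s^2=2(1-\eta)L$. We maintain a residual $r\in\mathbb R^d$ with nonnegative first coordinate. Write $r/|r|=(\cos\psi,\,e\sin\psi)$, where $\psi\in[0,\pi/2]$ and $e\in\mathbb R^{d-1}$ is a unit vector. In the next block, select the first individual with
$$
|m_i|\in[s\cos\psi,\ s\cos\psi+1],\qquad\langle g_i,e\rangle\in[s\sin\psi,\ s\sin\psi+1].
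$$
Each individual qualifies with probability at least $e^{-s^2/2-O(s)}$, so the block succeeds with probability $1-o(1)$. If it fails, select anyone and leave $r$ unchanged. By Markov's inequality, only $o_P(B)$ blocks fail.

On success, (5) gives
$$
y_ix_i=s\,r/|r|+\tilde g_i+\text{a vector of norm }O(1),
$$
where $\tilde g_i$ is standard Gaussian on the subspace orthogonal to the first axis and to $(0,e)$. Set $c_i=s|r|/d$ and replace $r$ by $r-c_i(s\,r/|r|+\tilde g_i)$.

This multiplies the first coordinate of $r$ by $1-s^2/d>0$. With high probability, all selected vectors have $|\tilde g_i|^2=(1+o(1))d$. Each success then multiplies $|r|^2$ by
$$
(1-s^2/d)^2+s^2|\tilde g_i|^2/d^2=1-(1+o(1))\,s^2/d .
$$

Run the procedure from $r_0$ on a fraction $R_j/R$ of the blocks. The final residual has $|r|=(1+o(1))e^{-(1-\eta)R_j}|r_0|$. Moreover, $\sum_ic_i=O(Bs/d)=o(1)$, so $r_0=\sum_ic_iy_ix_i+r+o(1)$. A consistent classifier has $y_i(\langle w,x_i\rangle-\theta)\ge0$ on $S$, and therefore
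$$
\langle w,r_0\rangle\ge\langle w,r\rangle-o(1)(1+|\theta|).
$$

Use $r_0=\delta$ for $j=1$. On the remaining blocks, use $r_0=(0,-\delta_2,0,\dots,0)$ for $j=2$; in this run the first coordinate of $r$ stays zero. For bounded $\theta$, the two runs give
$$
-|\delta|e^{-(1-\eta)R_1}-o(1)\ \le\ \langle w,\delta\rangle\ \le\ \sqrt{\delta_1^2+\delta_2^2e^{-2(1-\eta)R_2}}+o(1).
$$
As $\eta\to0$, these bounds tend to $-\omega$ and $\omega$. Large $|\theta|$ gives an arbitrarily small violation, so (13) proves the upper bound.

*Lower bound.* It suffices to treat the budgeted game with $|S|=B$. Put $U_i=(|m_i-\mathbb Em_i|,\,g_i)$, so that $|y_ix_i-U_i|\le C$. For fixed $S$, the density of the $d\times B$ matrix $U_S$ is at most $2^B$ times that of a standard Gaussian matrix. A union bound over $S$ therefore costs a factor
$$
2^B\binom nB=e^{(R+o(1))d}. \tag{14}
$$

With high probability, all singular values of all the $U_S$ lie in $[c\sqrt d,\,C\sqrt d]$, for constants depending on $R$. The upper bound follows from Gaussian concentration of the operator norm and (14). For the lower bound, take a $(c/C)$-net of the unit sphere of $\mathbb R^B$, which has size $e^{o(d)}$. Then use that a standard Gaussian vector in $\mathbb R^d$ has norm at most $2c\sqrt d$ with probability at most $(4c)^d$.

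Fix $\omega'\in(\delta_1,\omega)$, put $\zeta=\sqrt{|\delta|^2-\omega'^2}$, and define the convex circular cones
$$
\mathcal K=\{Y:\langle Y,\delta\rangle\ge\zeta|Y|\},\qquad\mathcal K'=\{Y:-\delta_2Y^{(2)}\ge\zeta|Y|\}.
$$
The sines of their half-angles are $\omega'/|\delta|$ and $\sqrt{\omega'^2-\delta_1^2}/\delta_2$. The product of these sines is $e^{-R'}$ for some $R'>R$.

Suppose both $\delta$ and $-\delta$ lie within distance $\omega'$ of the cone generated by $(U_i)_{i\in S}$. Then there are unit vectors $b,b'\in\mathbb R^B$ with nonnegative entries such that $U_Sb\in\mathcal K$ and $U_Sb'\in-\mathcal K$, both images being nonzero. In particular, $b\ne b'$. The first coordinate of $U_Sb'$ is nonnegative, so $U_Sb'\in\mathcal K'$.

Let $b''$ be the unit vector in the direction of $b-\langle b,b'\rangle b'$. Since $\langle b,b'\rangle\ge0$, convexity of $\mathcal K$ gives $U_Sb''\in\mathcal K$. So $U_S$ maps the *orthonormal* pair $(b'',b')$ into $\mathcal K\times\mathcal K'$.

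Orthonormal pairs have an $\eta$-net of size $(C/\eta)^{2B}=e^{o(d)}$. By the singular value bounds, passing to the net changes the direction of each image by $O(\eta)$. Under a standard Gaussian matrix, the two images of a fixed orthonormal pair are independent standard Gaussian vectors. A circular cone of half-angle $\psi<\pi/2$ has Gaussian measure $(\sin\psi)^{d+o(d)}$. Each pair in the net thus contributes probability at most $e^{-(R'-O(\eta)-o(1))d}$.

For small $\eta$ this outweighs (14). So with high probability, for every $S$, one of $\pm\delta$ is at distance more than $\omega'$ from the cone generated by the $U_i$. Projection onto that cone yields a unit vector $w$ with
$$
\langle w,U_i\rangle\ge0\quad(i\in S),\qquad|\langle w,\delta\rangle|>\omega'. \tag{15}
$$

Set $\theta=\langle w,\mu_0+\mu_1\rangle/2$. Then $y_i(\langle w,x_i\rangle-\theta)\ge-C_0$ on $S$, for a constant $C_0$. By the singular value bound, there is $w'$ with $\langle w',U_i\rangle=C_0+1$ on $S$ and $|w'|=O(\sqrt{B/d})=o(1)$. The classifier $\mathbf 1[\langle w+w',x\rangle\ge\theta]$ is then consistent with $S$. Its violation is at least $2\Phi(\omega'/2)-1-o(1)$. Letting $\omega'\uparrow\omega$ proves the lower bound.

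*Audits that use only scores and groups.* In this case $S$ is independent of the $g_i$. The fixed vector $(\delta_2,0,\dots,0)\in\mathbb R^{d-1}$ therefore has a projection of norm $o_P(1)$ on the span of $(g_i)_{i\in S}$. Subtract this projection from the last $d-1$ coordinates of $\delta$, and normalize. With high probability, the resulting $w$ satisfies (15) for any fixed $\omega'<|\delta|$. The preceding paragraph then gives a consistent classifier with violation at least $2\Phi(\omega'/2)-1-o(1)$. Let $\omega'\uparrow|\delta|$. By (13), no classifier does asymptotically better even without an audit. ∎
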